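# Maximization of Weakly Submodular Functions over General Independence Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a non-negative monotone function with submodularity ratio $\gamma$ over an arbitrary independence system of rank $r$, in the oracle model. For submodular functions, the problem is governed by the largest quotient $p$ between the sizes of two bases of the same set. We show that for $\gamma<1$ their difference matters as well. Let $D_1(s)$ be the largest such difference when the smaller base has at most $s$ elements. We give a randomized polynomial time algorithm whose ratio is at most
$$p+\min_{s\ge1}\Big(\frac rs+(1-\gamma)D_1(s)\Big)$$
times a factor $O(\gamma^{-3}\operatorname{polylog} r)$. For every prescribed upper bound on the function $D_1$, this is optimal in the worst case, up to such a factor, among algorithms making polynomially many queries. In particular, the optimal ratio for $p$-independence systems is $p+\sqrt{(p-1)(1-\gamma)r}$ up to such a factor, uniformly over real $p\in[1,r]$. The analysis replaces matroid exchange by the fragmentation method of Park and Pham.

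**Keywords:** Approximation algorithms · Submodularity ratio · Independence systems · Spread distributions

## 1 Introduction

Independence systems model selection problems in which every subset of a feasible solution is feasible. Their classical theory rests on one number, the largest quotient $p$ between the sizes of two bases of the same set. Jenkyns [14] and Korte and Hausmann [15] showed that the greedy algorithm is a $p$-approximation for linear objectives. It is a $(p+1)$-approximation for monotone submodular objectives [4, 9], and a factor of order $p$ is unavoidable [2]. All ratios in this paper are at least one.

Many objectives, such as those of subset selection in regression, are not submodular but have a positive submodularity ratio $\gamma$ [6]. Yang et al. [20] studied such objectives over $p$-independence systems. Their greedy guarantee needs two further parameters, the supermodularity ratio and the inverse generalized curvature, and a bound on $\gamma$ controls neither. Chen et al. [5] showed that $\gamma$ alone suffices for a matroid, using an exchange property that other systems lack.

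We ask what replaces $p$ when only $\gamma$ is bounded and the independence system is arbitrary.

### 1.1 Our Contributions

We introduce the *rank gap* $D_q(s)$ of an independence system (Definition 3). In the main case $q=1$, it is the largest difference between the sizes of two bases of a set, the smaller having at most $s$ elements. The objective is non-negative and monotone throughout.

- We give one randomized algorithm for all independence systems. It needs no parameters and evaluates the objective only on feasible sets. For each fixed $q$ and every $s\ge1$, its ratio is at most $p+r/s+(1-\gamma)D_q(s)$ times $O(\gamma^{-3}\operatorname{polylog}r)$ (Theorem 2).
- We prove an oracle lower bound for every class of systems defined by an upper bound on $D_1$. It matches the guarantee up to a factor $O(\gamma^{-3}\operatorname{polylog}r)$ (Theorems 3 and 4).
- Up to such a factor, the optimal ratio for $p$-independence systems with $1\le p\le r$ is
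$$p+\sqrt{(p-1)(1-\gamma)r}$$
(Corollary 1). Thus the distance of the constraint from a matroid and the distance of the objective from submodularity enter through their product. Other bounds on $D_1$ produce every exponent of $r$ between $0$ and $1/2$.

The main tool is Theorem 1. It shows that a random greedy process with a small value yields a linear upper bound on the objective over almost all of a random half of the optimum.

### 1.2 The Organization

Section 2 discusses earlier work, and Sect. 3 defines the rank gap. The two subroutines are analyzed in Sects. 4.1 and 4.2 and combined in Sect. 4.3. Section 5 proves the lower bounds, and Sect. 6 concludes.

## 2 Related Works

**Weakly Submodular Maximization.** Under a cardinality constraint, Das and Kempe [6] obtained the ratio $1/(1-e^{-\gamma})$, and Harshaw et al. [13] proved it optimal. For matroids, Chen et al. [5] showed that the Residual Random Greedy algorithm of Buchbinder et al. [3] has ratio $(1+1/\gamma)^2$. Thiery and Ward [19] improved this under an additional assumption, and Fu et al. [11] improved it in general.

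The ordinary greedy algorithm behaves differently. Gatmiry and Gomez-Rodriguez [12] bounded its ratio on matroids by $O(\sqrt r)$ for fixed $\gamma$, and Feldman and Ward [8] showed that it is unbounded. Zhang et al. [21] determined it to be $\Theta(1+\sqrt{(1-\gamma)r})$ for $\gamma$ bounded away from zero. So the greedy algorithm cannot give the factor $p-1$ in Corollary 1. Our Lemma 1 iterates an inequality of the kind used in [21], where concave functions of counts also serve as examples.

**Independence Systems.** Feldman et al. [7] obtained the ratio $p+O(\sqrt p)$ for non-monotone submodular functions. Yang et al. [20] adapted that algorithm to non-submodular functions. For monotone objectives, their greedy bound is $1+p/(\gamma^2\check\gamma(1-\check\alpha))$, where $\check\gamma$ and $\check\alpha$ are the two parameters mentioned above. Hiding a large independent set from the oracle, as in Sect. 5, is a standard technique [2, 7].

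**Spread Distributions.** A random set is *spread* if it is exponentially unlikely to contain any fixed set. A sufficiently dense product-random set then contains one of its outcomes [1, 10]. Lemma 4 is a variant with several layers, each spread only above its own size threshold. Its proof follows the minimum fragment argument of Park and Pham [17], who developed a weighted form in [18].

## 3 Preliminaries

Let $\mathcal V$ be a ground set of $n$ elements, and let $f:2^{\mathcal V}\to\mathbb R_+$ be monotone. Write $f_A(u)=f(A+u)-f(A)$, which is zero for $u\in A$. For a weight function $c$, write $c(A)=\sum_{u\in A}c(u)$.

**Definition 1 ([6]).** *For $\gamma\in(0,1]$, the function $f$ has submodularity ratio at least $\gamma$ if*
$$f(A\cup B)\le f(A)+\frac1\gamma\sum_{u\in B}f_A(u),\qquad\forall A,B\subseteq\mathcal V.\tag{1}$$

We assume (1) throughout. When $\gamma<1$, monotonicity is no extra restriction, since it follows from (1) with $|B|=1$.

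An *independence system* is a nonempty family $\mathcal I\subseteq2^{\mathcal V}$ closed under taking subsets. A *base* of $X\subseteq\mathcal V$ is a maximal independent subset of $X$. The *rank* $r\ge1$ is the largest size of an independent set.

**Definition 2 ([14, 15]).** *For real $p\ge1$, the system is a $p$-independence system if $|B'|\le p|B|$ whenever $B$ and $B'$ are bases of the same set.*

Let $S\in\mathcal I$ and $S\subseteq X$. An *extension* of $S$ in $X$ is a set $E\subseteq X\setminus S$ with $S\cup E\in\mathcal I$. It is *maximal* if $S\cup E$ is a base of $X$.

**Definition 3.** *For an integer $q\ge1$ and $s\ge1$, the rank gap $D_q(s)$ is the maximum of $|E'|-q|E|$. Here $E$ and $E'$ are extensions of a common $S$ in a common $X$, the extension $E$ is maximal, and $|S\cup E|\le s$.*

The function $D_q$ is non-decreasing, and $0\le D_q\le D_1\le r$. For $q=1$ one may take $S=\emptyset$, which gives the description in the introduction. A system is a $p$-independence system exactly when $D_1(s)\le(p-1)s$ for all $s$, and a matroid exactly when $D_1=0$.

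Larger $q$ accommodates bounded exchanges. For example, $D_q=0$ for the $q$-extendible systems of Mestre [16], because inserting the elements of $E\setminus E'$ into $S\cup E'$ evicts at most $q$ elements each.

The problem is to maximize $f(S)$ over $S\in\mathcal I$, given a value oracle and an independence oracle. Let $O$ be an optimal solution. The ratio of a randomized algorithm is $f(O)$ divided by the expected value of its output. We put
$$\eta=1-\gamma,\qquad\Lambda=\lfloor\log_2r\rfloor+2 .$$

## 4 Algorithms

The core algorithm runs a random greedy process from several starting sets. We first fix parameters that are used only in its analysis. Let the system be a $p$-independence system, let $q\ge1$ and $m$ be integers, and put
$$k=\lceil1/\eta\rceil,\qquad K=22q^2(4\Lambda)^{8q},\qquad D=D_q(3m),$$
$$\Delta=D+qk+2\Lambda,\qquad N=16\Lambda\Delta,\qquad P=\frac{6K^2r}{\gamma m}.$$
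Until the proof of Theorem 2, we assume
$$r\ge2,\qquad\gamma\ge1/r,\qquad\eta\ge1/r,\qquad\max\{k,K\}\le m\le r.\tag{2}$$
We also fix $v>0$, which will be four times the expected value of the core algorithm.

**Definition 4.** *Let $Y\subseteq O$. A certificate for $S_0\subseteq\mathcal V$ on $Y$ is a pair $(J,c)$, with $J\subseteq Y$ and $c:Y\setminus J\to\mathbb R_+$, such that $|J|\le N$, $c(Y\setminus J)\le Pv$, and*
$$f(S_0\cup A)\le v+c(A),\qquad\forall A\subseteq Y\setminus J.$$

Section 4.2 produces certificates. Section 4.3 shows that their exceptional sets $J$ cannot hide much value.

### 4.1 Greedy Algorithm and the Growth of Marginal Values

**Algorithm 1.** Greedy$(\mathcal V,f,\mathcal I)$

```
1: G_0 ← ∅, i ← 0
2: while some u ∉ G_i satisfies G_i + u ∈ I do
3:     choose such a u maximizing f(G_i + u)
4:     G_{i+1} ← G_i + u, i ← i + 1
5: return G_0, ..., G_i
```

For indices beyond the last iteration, $G_i$ denotes the final set. Let $\delta_i=f(G_i)-f(G_{i-1})$. Inequality (1) at the empty set gives
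$$f(O)\le\frac r\gamma f(G_1).\tag{3}$$

Marginal values may increase as a set grows. The next lemma limits this increase.

**Lemma 1.** *Let $A_0\subseteq\dots\subseteq A_\ell$ and $\alpha\ge1$. Suppose that for every $j\ge1$,*
$$\sum_{u\in A_j\setminus A_{j-1}}f_{A_{j-1}}(u)\le\alpha\,[f(A_j)-f(A_{j-1})].$$
*Then $f_{A_\ell}(o)\le\gamma^{-\ell}[f_{A_0}(o)+(\alpha-\gamma)f(A_\ell)]$ for every $o\in\mathcal V$.*

*Proof.* Let $d_j=f(A_j)-f(A_{j-1})$. Applying (1) at $A_{j-1}$ to $A_j+o$ gives
$$\gamma\,[f_{A_j}(o)+d_j]\le f_{A_{j-1}}(o)+\alpha d_j .$$
Hence $f_{A_j}(o)\le\gamma^{-1}[f_{A_{j-1}}(o)+(\alpha-\gamma)d_j]$. Iterate, and use $\sum_jd_j\le f(A_\ell)$. ∎

We use this lemma with $\ell\le k$ and $\eta\le1/2$. In that case $\gamma^{-\ell}\le(1-\eta)^{-1/\eta-1}\le8$.

**Lemma 2.** *Suppose that $\eta\le1/2$ and $f(G_i)\le v$ for all $i$. Then some greedy set $G^*$ with $|G^*|\le k$ satisfies $f_{G^*}(o)\le16v$ for all $o\in O$, and*
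$$\sum_{o\in J}f_{G^*}(o)\le8(2p+\eta|J|)v,\qquad\forall J\subseteq O .$$

*Proof.* Choose $a\in\{0,\dots,k-1\}$ with $\delta_{a+1}\le v/k\le\eta v$, and let $G^*=G_a$.

Say that $G_i$ *blocks* $o$ if $o\in G_i$ or $G_i+o\notin\mathcal I$. The set $G_i$ is a base of the set of elements it blocks, so it blocks at most $pi$ elements of $O$. Order $O$ as $o_1,o_2,\dots$ by the time of blocking, and put $i(o_j)=\lceil j/p\rceil$. Then $G_{i(o)-1}$ does not block $o$, and each index is assigned to at most $2p$ elements.

If $i(o)>a$, then $f_{G^*}(o)\le\delta_{a+1}\le\eta v$. Otherwise, apply Lemma 1 with $\alpha=1$ to $G_{i(o)-1},\dots,G_a$. In both cases,
$$f_{G^*}(o)\le8(\delta_{i(o)}+\eta v).$$
Both claims follow from $\sum_i\delta_i\le v$. ∎

### 4.2 Random Greedy Applied to Independence Systems

Algorithm 2 is Residual Random Greedy [3, 5] with a candidate list of bounded length.

**Algorithm 2.** Random Greedy$(S_0,m)$

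```
1: for i = 0, ..., m−1 do
2:     M_i ← ∅
3:     for each u ∉ S_i with S_i + u ∈ I, by non-increasing f(S_i + u), do
4:         if |M_i| < m and S_i ∪ M_i + u ∈ I then M_i ← M_i + u
5:     choose j uniformly from {1, ..., m}
6:     if j ≤ |M_i| then S_{i+1} ← S_i + (the j-th element of M_i)
7:     else S_{i+1} ← S_i
8: return S_m
```

**Theorem 1.** *Assume (2). Let $S_0\in\mathcal I$ with $|S_0|\le k$, and suppose that Algorithm 2 satisfies $\mathbf E[f(S_m)]\le v/4$. Let $Y$ be a uniformly random subset of $O$. Then $S_0$ has a certificate on $Y$ with probability at least $1-(2r)^{-4}$.*

The proof needs some notation and two lemmas. Let $t=2^L$ be the largest power of two not exceeding $m/K$. Then $m/t<2K$ and $L<\Lambda$. Choose $\tau$ uniformly from $\{0,\dots,t-1\}$, independently of the run, and put
$$S=S_\tau,\qquad M=M_\tau,\qquad w(u)=f_S(u),\qquad g=mv/t .$$
Given the past, the expected gain of iteration $i$ is $\frac1m\sum_{u\in M_i}f_{S_i}(u)$. Therefore $\mathbf E[w(M)]\le g/4$. By Markov's inequality, the event
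$$\mathcal E=\{f(S)\le v\text{ and }w(M)\le g\}$$
has probability at least $1/2$. Define the layers
$$B_0=\{o\in O:w(o)>g\},\qquad B_j=\{o\in O:g2^{-j}<w(o)\le g2^{1-j}\}\quad(1\le j\le L),$$
and the thresholds $h_j=2(\Delta+q2^j)$. Finally, let $\sigma=(4\Lambda)^{-4}$.

**Lemma 3.** *For every $0\le j\le L$ and every fixed $Q\subseteq O$ with $|Q|\ge h_j$,*
$$\Pr[Q\subseteq B_0\cup\dots\cup B_j\mid\mathcal E]\le\sigma^{|Q|}.$$

*Proof.* We follow the run as if $Q$ had been selected first. Let $R_0$ be a maximal extension of $Q$ in $Q\cup S_0$. If iteration $i$ adds an element $u\notin Q$ with $Q\cup R_i+u\in\mathcal I$, put $R_{i+1}=R_i+u$. Otherwise put $R_{i+1}=R_i$.

Call an iteration a *collision* if it adds an element to $S_i$ but not to $R_i$. Let $\nu$ be the number of collisions in the first $t$ iterations. For $i\le t$, we have $R_i\subseteq S_i\setminus Q$, the set $Q\cup R_i$ is a base of $Q\cup S_i$, and $|S_i\setminus R_i|\le k+\nu$.

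*The event forces many collisions.* Suppose that $\mathcal E$ holds and $Q\subseteq B_0\cup\dots\cup B_j$. Let
$$X=S\cup\{u\in\mathcal V:w(u)>g2^{-j}\},\qquad M'=M\cap X.$$
Since $w(M)\le g$, we have $|M'|<2^j\le m$. The length limit in line 4 was therefore not reached while the elements of $X$ were scanned, so $S\cup M'$ is a base of $X$. Its size is at most $k+2t\le3m$.

Thus $(S\setminus R_\tau)\cup M'$ is a maximal extension of $R_\tau$ in $X$, and $Q$ is another extension. Definition 3 gives
$$|Q|\le q(k+\nu+2^j)+D\le h_j/2+q\nu .$$
Hence $\nu\ge a$, where $a=\lceil|Q|/(2q)\rceil$. Since $\nu\le t$, the event is impossible unless $|Q|\le2qt$. We may therefore assume $|Q|\le m$.

*Collisions are rare.* For $i<t$, let $C_i$ be the set of elements of $M_i$ whose selection would cause a collision. Then $Q$ is a maximal extension of $R_i$ in $Q\cup S_i\cup C_i$, and $C_i$ is another extension. As $|Q\cup R_i|\le m+k+t\le3m$, we get
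$$|C_i|\le q|Q|+D\le2q|Q|.$$
So each iteration is a collision with conditional probability at most $2q|Q|/m$. It follows that
$$\Pr[\nu\ge a]\le\binom ta\Big(\frac{2q|Q|}m\Big)^a\le\Big(\frac{4eq^2t}m\Big)^a\le\Big(\frac{(4\Lambda)^{-8q}}2\Big)^a\le\frac{\sigma^{|Q|}}2 .$$
Dividing by $\Pr[\mathcal E]\ge1/2$ finishes the proof. ∎

The next lemma uses only the conclusion of Lemma 3 and the disjointness of the layers.

**Lemma 4.** *With probability at least $1-2^{-h_0}$ over a uniformly random $Y\subseteq O$, some outcome in $\mathcal E$ satisfies $|B_j\cap Y|\le4h_j$ for all $j$.*

*Proof.* Let $\Omega=O\times\{0,\dots,L\}$. Encode the layers as $F=\bigcup_j(B_j\times\{j\})$, with its distribution conditioned on $\mathcal E$. Note that $|F|\le r$.

For $T\subseteq\Omega$, let $T^j=T\cap(O\times\{j\})$. Obtain $\operatorname{trim}(T)$ by deleting every layer with $|T^j|\le4h_j$. Call a nonempty $T$ *thick* if its layers with $|T^j|>h_j$ contain at least half of its points. We need two facts.

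(a) *If $H=\operatorname{trim}(H)$, $T\subseteq H$ and $|T|>|H|/2$, then $T$ is thick.* Indeed, the layers of $T$ with $|T^j|\le h_j$ contain at most $|H|/4<|T|/2$ points.

(b) *If $T$ is thick, then $|T|>h_0$ and $\Pr[T\subseteq F]\le\sigma^{|T|/2}$.* The probability is zero unless $T$ projects injectively to $O$. In that case, let $Q$ be the projection of the layers with $|T^j|>h_j$, and apply Lemma 3 with the largest such $j$.

*Fragmentation.* Let $W_1,\dots,W_\Lambda$ be independent random subsets of $\Omega$, each containing every point independently with probability $\beta=1/(2\Lambda^2)$. Put $r_i=r2^{-i}$. Start with $\mathcal U=\emptyset$, and let $\mathcal H_0$ consist of the sets $\operatorname{trim}(F)$ over all possible $F$.

Round $i$ builds $\mathcal H_i$ as follows. For each $H\in\mathcal H_{i-1}$, choose $H'\in\mathcal H_{i-1}$ with $H'\subseteq H\cup W_i$ that minimizes $|H'\setminus W_i|$. The *fragment* of $H$ is $T=H'\setminus W_i$, a subset of $H$. If $|T|>r_i$, put $T$ in $\mathcal U$. Otherwise put $\operatorname{trim}(T)$ in $\mathcal H_i$.

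Members of $\mathcal H_i$ are trimmed and have at most $r_i$ points. By (a), all members of $\mathcal U$ are thick. The following statements hold after round $i$.

1. Every possible $F$ contains a member of $\mathcal U\cup\mathcal H_i$.
2. For every $H\in\mathcal H_i$ there is a possible $F$ such that, for each $j$, the set $F^j\setminus(W_1\cup\dots\cup W_i)$ is contained in $H$ or has at most $4h_j$ points.

Both are clear for $i=0$. The first persists because $T\subseteq H$. For the second, take the $F$ associated with $H'$. A remainder of $F^j$ that was contained in $H'$ is now contained in $T^j$, and trimming deletes $T^j$ only if $|T^j|\le4h_j$.

*Counting fragments.* Fix the rounds before $i$ and an integer $a\in(r_i,r_{i-1}]$. Consider the pairs $(W,T)$ such that $|T|=a$ and $T$ is the fragment of some $H$ when $W_i=W$. The set $Z=W\cup T$ contains a member of $\mathcal H_{i-1}$. Fix one such member $H_Z$, depending only on $Z$.

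We have $H_Z\subseteq H\cup W$ and $H_Z\setminus W\subseteq T$. Minimality of $T$ forces $T\subseteq H_Z$. Since $W=Z\setminus T$, each $Z$ arises from at most $2^{r_{i-1}}\le4^a$ pairs. Also $\Pr[W_i=W]\le\beta^{-a}\Pr[W_i=Z]$. The expected number of fragments of size $a$ in this round is therefore at most $(4/\beta)^a=(8\Lambda^2)^a$.

Each size enters $\mathcal U$ in only one round, and $\sqrt\sigma=1/(16\Lambda^2)$. Hence
$$\mathbf E\sum_{T\in\mathcal U}\sigma^{|T|/2}\le\sum_{a>h_0}2^{-a}=2^{-h_0}.$$
If $\mathcal H_\Lambda$ is empty, then statement 1 and (b) give $\sum_{T\in\mathcal U}\sigma^{|T|/2}\ge1$. This has probability at most $2^{-h_0}$. Otherwise $\mathcal H_\Lambda=\{\emptyset\}$, because $r_\Lambda<1$. Statement 2 then gives an $F$ with $|F^j\setminus\bigcup_iW_i|\le4h_j$ for all $j$.

The projection of $\bigcup_iW_i$ contains the elements of $O$ independently, each with probability at most $\beta\Lambda^2=1/2$. We can therefore couple it with $Y$ so that the two are disjoint, which proves the lemma. ∎

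*Proof of Theorem 1.* Since $h_0\ge4\Lambda$, Lemma 4 fails with probability at most $(2r)^{-4}$. Suppose it succeeds, and take the outcome it provides. Then $|B_j\cap Y|\le8\Delta+8q2^j$ for every $j$.

Put all of $B_0\cap Y$ in $J$. For each $j\ge1$, also put $8\Delta$ elements of $B_j\cap Y$ in $J$, or all of them if there are fewer. Since $q\le\Delta$, we have $|J|\le N$.

The remaining elements of each $B_j\cap Y$ have total weight at most $16qg$. An element of $O$ in no layer has weight at most $g/t$. Using $16q\Lambda\le K$, $m\le r$ and $m/t<2K$, we obtain
$$w(Y\setminus J)\le16q\Lambda g+\frac{rg}t\le\frac{3Krg}m\le\frac{6K^2r}m\,v .$$
Let $c=w/\gamma$. By monotonicity and (1), $f(S_0\cup A)\le f(S)+c(A)\le v+c(A)$ for all $A\subseteq Y\setminus J$. ∎

### 4.3 The Core Algorithm

**Algorithm 3.** Restarted Random Greedy$(\mathcal V,f,\mathcal I)$

```
1: compute G_0, G_1, ... by Algorithm 1
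2: for each S_0 that is some G_i or an independent singleton do
3:     for m = 1, ..., n do run Random Greedy(S_0, m)
4: return the best set obtained
```

The algorithm makes $O(n^4)$ queries. The greedy starting sets are used when $\gamma$ is close to one, and the singletons otherwise.

We first note that a random half of $O$ is valuable. A version for subsets of fixed size appears in [5].

**Lemma 5.** *A uniformly random $Y\subseteq O$ satisfies $f(Y)\ge\gamma f(O)/6$ with probability at least $\gamma/6$.*

*Proof.* Let $O_x$ contain each element of $O$ independently with probability $x$, and let $\Phi(x)=\mathbf E[f(O_x)]$. By monotonicity and (1),
$$\Phi'(x)=\sum_{o\in O}\mathbf E[f(O_x+o)-f(O_x-o)]\ge\mathbf E\sum_{o\in O}f_{O_x}(o)\ge\gamma\,[f(O)-\Phi(x)].$$
Thus $\mathbf E[f(Y)]\ge(1-e^{-\gamma/2})f(O)\ge\gamma f(O)/3$. The claim follows because $f(Y)\le f(O)$. ∎

The next two lemmas turn certificates into upper bounds on $f(Y)$.

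**Lemma 6.** *Suppose that $\eta\le1/\Lambda$ and $f(G_i)\le v$ for all $i$. If the set $G^*$ of Lemma 2 has a certificate on $Y$, then $f(Y)=O(P+p+\Lambda\eta N)\,v$.*

*Proof.* Let $(J,c)$ be the certificate, let $Z=Y\setminus J$, and put $\pi(u)=c(u)+v/r$ for $u\in Z$. Set $\alpha=4^{\Lambda/k}$ and $\rho_j=2\alpha^{k-j}$. Since $\rho_0\ge16r$, Lemma 2 gives $f_{G^*}(u)\le\rho_0\pi(u)$ on $Z$.

Let $A_0=G^*$. For $j=1,\dots,k$, obtain $A_j$ from $A_{j-1}$ by repeatedly adding an element $u\in Z$ whose current marginal value exceeds $\rho_j\pi(u)$, until none exists. Then $f_{A_j}(u)\le\rho_j\pi(u)$ on $Z$. An element added in stage $j$ gains more than $\rho_j\pi(u)$, while its marginal value at $A_{j-1}$ is at most $\alpha\rho_j\pi(u)$. So the chain satisfies the hypothesis of Lemma 1.

Every added element gains at least $2c(u)$. With $A=A_k\setminus G^*$, the certificate gives
$$2c(A)\le f(A_k)\le v+c(A),$$
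and hence $f(A_k)\le2v$. By convexity, $\alpha\le4^{\Lambda\eta}\le1+3\Lambda\eta$, so $\alpha-\gamma\le4\Lambda\eta$. Lemmas 1 and 2 now give
$$\sum_{o\in J}f_{A_k}(o)\le8\sum_{o\in J}\big(f_{G^*}(o)+8\Lambda\eta v\big)=O(p+\Lambda\eta N)\,v .$$
Also $\sum_{u\in Z}f_{A_k}(u)\le2\pi(Z)\le2(P+1)v$. Apply (1) at $A_k$ to $Y$, and note that $\gamma\ge1/2$. ∎

**Lemma 7.** *If $\emptyset$ and all singletons of $O$ have certificates on $Y$, then $f(Y)=O(\gamma^{-1}\Lambda P+\gamma^{-2}\Lambda N)\,v$.*

*Proof.* Let $(J,c)$ be the certificate for $\emptyset$, and let $Z=Y\setminus J$. For $o\in J$, let $(J_o,c_o)$ be the certificate for $\{o\}$. Extend $c_o$ to $Y$ by giving weight $3v$ to each element of $J_o$. Then $c_o(Y)\le(P+3N)v$, and for $A\subseteq Y$,
$$c_o(A)\le2v\quad\Longrightarrow\quad f(A+o)\le3v.\tag{4}$$

For any weights $\pi\ge c$ on $Z$, construct a set $A(\pi)$ from $\emptyset$ by adding elements $u\in Z$ of marginal value above $2\pi(u)$ for as long as possible. The result $A$ satisfies $2\pi(A)\le f(A)\le v+\pi(A)$. Therefore
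$$\pi(A)\le v,\qquad f(A)\le2v,\qquad f_A(u)\le2\pi(u)\quad\forall u\in Z.\tag{5}$$

Start with $U_1=J$. While $U_i\ne\emptyset$, define
$$\pi_i=c+\frac1{|U_i|}\sum_{o\in U_i}c_o,\qquad A_i=A(\pi_i),\qquad U_{i+1}=\{o\in U_i:c_o(A_i)>2v\}.$$
Since $\pi_i(A_i)\le v$, we have $|U_{i+1}|<|U_i|/2$. So there are at most $\Lambda$ rounds.

Let $\pi=c+\sum_i\pi_i$ and $A=A(\pi)$. Then $\pi(Z)\le3\Lambda(P+N)v$. Every $o\in J$ lies in some $U_i\setminus U_{i+1}$. Applying (1) at $A_i$, and then (4) and (5), gives
$$f(A+o)\le f(A_i)+\frac{f_{A_i}(o)+2\pi_i(A)}\gamma\le\frac{f(A_i+o)+2\pi(A)}\gamma\le\frac{5v}\gamma .$$
Finally, (1) at $A$ gives $f(Y)\le2v+\gamma^{-1}[2\pi(Z)+5Nv/\gamma]$. ∎

We can now state the guarantee of the core algorithm, without assuming (2).

**Theorem 2.** *Let $f$ be non-negative and monotone with submodularity ratio at least $\gamma$, and let $\mathcal I$ be a $p$-independence system of rank $r$. For every integer $q\ge1$ and every $s\ge1$, Algorithm 3 has ratio at most*
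$$C_q\,\gamma^{-3}\Lambda^{16q+1}\Big(p+\frac rs+(1-\gamma)D_q(s)\Big),$$
*where $\Lambda=\lfloor\log_2r\rfloor+2$ and $C_q$ depends only on $q$.*

*Proof.* Let $v$ be four times the expected value of the output. Then $f(G_i)\le v/4$ for all $i$, and each call of Algorithm 2 has expected value at most $v/4$.

We first reduce to (2). By (3), the ratio is at most $r/\gamma$, so we may assume $v>0$, $r\ge2$ and $\gamma\ge1/r$. We may also assume $s\le r$. If $\eta<1/r$, replace $\gamma$ by $1-1/r$. This changes the claimed bound by at most a constant factor, because $D_q\le r$.

Put $m=\max\{\lfloor s/3\rfloor,k\}$. Then $k\le m\le r$ and $r/m\le6r/s$. If $m=k$, then $\eta D\le3p\eta k\le6p$. Otherwise $D\le D_q(s)$. It thus suffices to prove the bound with $p+r/m+\eta D$ in the parentheses. If $m<K$, this follows from (3). In the remaining case, (2) holds.

Apply Theorem 1 to $\emptyset$, to the singletons of $O$, and, if $\eta\le1/\Lambda$, to $G^*$. These are at most $2r$ sets. The probability that one of them has no certificate on $Y$ is at most $(2r)^{-3}<\gamma/6$. By Lemma 5, there is a set $Y$ on which all these certificates exist and $f(O)\le6f(Y)/\gamma$.

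If $\eta\le1/\Lambda$, use Lemma 6. Otherwise $N\le\Lambda\eta N$, and we use Lemma 7. In both cases,
$$f(Y)=O\big(p+\gamma^{-1}\Lambda P+\gamma^{-2}\Lambda^2\eta N\big)\,v.$$
Since $P=O_q(\Lambda^{16q}r/(\gamma m))$ and $\eta N\le16\Lambda(\eta D+2q+2\Lambda)$, the theorem follows. ∎

## 5 Hardness Results

We show that allowing a gap $d$ between bases of size at least $a$ already forces the corresponding loss.

**Theorem 3.** *Let $r\ge2$, $a,d\in\{1,\dots,r\}$ and $\gamma\in(0,1]$. Consider monotone instances with submodularity ratio at least $\gamma$, at most $r^4$ elements and rank at most $r$, such that $D_1(s)=0$ for $s<a$ and $D_1(s)\le d$ for all $s$. Every randomized algorithm making at most $r^{\log_2r}$ queries on these instances has worst-case ratio at least*
$$\frac1{12\Lambda}\max\Big\{\frac da,\ \min\Big\{\eta d,\frac ra\Big\}\Big\}.$$

*Proof.* Take positive integers $\ell,h,b$ with
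$$h\ge\Lambda,\qquad\ell h\ge a,\qquad b\le d,\qquad\ell b\le r,\qquad\ln\ell\le\eta h.\tag{6}$$
We prove a lower bound of $b/(3h)$, for which we may assume $b>h$.

*The constraint.* The ground set consists of disjoint parts $V_1,\dots,V_\ell$ of size $r^3$. Choose a uniformly random $b$-subset $O_i$ of each $V_i$. Part $i$ is *light* in $S$ if $|S\cap V_i|\le h$ or $S\cap V_i\subseteq O_i$. A set is independent if it has at most $b$ elements in every part and has at least one light part. This family is closed under subsets and has rank at most $r$.

An independent subset of $X$ has at most $z=\sum_i\min\{b,|X\cap V_i|\}$ elements. Let $B$ be a base of $X$ with $|B|<z$, and let $i$ satisfy $|B\cap V_i|<\min\{b,|X\cap V_i|\}$. Adding an element of $(X\cap V_i)\setminus B$ must leave no light part. So $i$ is the only light part of $B$, and $|B\cap V_i|\ge h$. In particular, $i$ is unique, $|B|\ge\ell h\ge a$, and $z-|B|\le b\le d$. This gives the required bounds on $D_1$.

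*The objective.* If $\ell=1$, let $f(S)=|S|$. Otherwise $\eta>0$, and we put
$$f(S)=-\frac1\eta\ln\Big(\frac1\ell\sum_{i=1}^\ell e^{-\eta x_i}\Big),\qquad x_i=|S\cap V_i|.$$
This expression is increasing and concave in $x$, with partial derivatives $\mu_i=e^{-\eta x_i}/\sum_je^{-\eta x_j}$. For $u\in V_i\setminus S$,
$$f_S(u)=-\frac1\eta\ln\big(1-\mu_i(1-e^{-\eta})\big)\ge\mu_i\frac{1-e^{-\eta}}\eta\ge\gamma\mu_i .$$
Concavity gives $f(S\cup B)-f(S)\le\sum_i\mu_i|(B\setminus S)\cap V_i|$, so (1) holds. In both cases, (6) implies
$$\min_ix_i\le f(S)\le\min_ix_i+h.$$
The optimum is $b$, attained by $\bigcup_iO_i$. The function $f$ does not depend on the sets $O_i$.

*Indistinguishability.* Call $S$ *revealing* if $|S\cap V_i|>h$ and $S\cap V_i\subseteq O_i$ for some $i$. A fixed set is revealing with probability at most $\ell(b/r^3)^h\le r^{1-2h}$.

Fix the algorithm's random bits, and run it on the system in which light means only $|S\cap V_i|\le h$. Its queries and its output form at most $r^h$ sets, none depending on the $O_i$. With probability at least $1-r^{1-h}$, none of them is revealing. The run on the true system is then identical, and its output has value at most $2h$. The expected value is thus at most $2h+br^{1-h}\le3h$. By averaging, the ratio is at least $b/(3h)$ for some choice of the $O_i$.

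*The parameters.* The choice $\ell=1$, $h=\max\{a,\Lambda\}$, $b=d$ satisfies (6) and gives ratio at least $d/(3a\Lambda)$.

For $\eta>0$, the choice $h=\lceil\Lambda/\eta\rceil$, $\ell=\lceil a/h\rceil$, $b=\min\{d,\lfloor r/\ell\rfloor\}$ also satisfies (6). If $b=d$, the ratio is at least $\eta d/(6\Lambda)$. Otherwise $\ell\ge2$, so $\ell h\le2a$, and the ratio is at least $r/(6\ell h)\ge r/(12a)$. ∎

Together, Theorems 2 and 3 cover every bound on $D_1$.

**Theorem 4.** *Let $r\ge2$, and let $\varphi:\{1,\dots,r\}\to\{0,\dots,r\}$ be non-decreasing. Consider non-negative monotone objectives with submodularity ratio at least $\gamma$, and systems of rank at most $r$ with $D_1\le\varphi$. Put*
$$\Psi=1+\max_s\frac{\varphi(s)}s+\min_s\Big(\frac rs+(1-\gamma)\varphi(s)\Big).$$
*On this class, Algorithm 3 has ratio $O(\gamma^{-3}\Psi\log^{17}r)$. Every randomized algorithm making polynomially many queries has worst-case ratio $\Omega(\Psi/\log r)$ for all sufficiently large $r$. The implied constants are absolute.*

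*Proof.* Every system in the class is a $p$-independence system with $p=1+\max_s\varphi(s)/s$. The upper bound is Theorem 2 with $q=1$.

Whenever $\varphi(a)\ge1$, the instances of Theorem 3 with $d=\varphi(a)$ belong to the class. For large $r$, polynomially many queries on $r^4$ elements are fewer than $r^{\log_2r}$. Since every ratio is at least one, it remains to show that
$$\min_s\big(r/s+\eta\varphi(s)\big)\le2+4\max_a\min\{\eta\varphi(a),r/a\}.$$
Let $a$ be the first index with $\eta\varphi(a)\ge r/a$. If there is none, then $s=r$ gives a value below $2$. If $a=1$, then $s=1$ gives at most $2r$. Otherwise $s=a-1$ gives at most $2r/(a-1)\le4r/a$. ∎

**Corollary 1.** *Consider non-negative monotone objectives with submodularity ratio at least $\gamma$, and systems of rank at most $r$. Up to a factor $O(\gamma^{-3}\operatorname{polylog}r)$, the optimal ratio with polynomially many queries is:*

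1. *$p+\sqrt{(p-1)(1-\gamma)r}$ for $p$-independence systems, uniformly over real $p\in[1,r]$ and $\gamma\in(0,1]$;*
2. *$r^{\theta/(1+\theta)}$ for systems with $D_1(s)\le s^\theta$, for fixed $\theta\in[0,1]$ and fixed $\gamma<1$.*

*Proof.* For the first claim, take $\varphi(s)=\min\{r,\lfloor(p-1)s\rfloor\}$, and let $x=\sqrt{(p-1)\eta r}\le r$. Then $1+\max_s\varphi(s)/s=\Theta(p)$.

Choosing $s=r$ if $x\le1$, and $s=\lfloor r/x\rfloor$ otherwise, shows that the minimum in $\Psi$ is $O(1+x)$. Conversely, $1+r/s+\eta\varphi(s)\ge\min\{x,\eta r\}$ for every $s$. Since $x\le\max\{p,\eta r\}$, we have $x\le p+\min\{x,\eta r\}$. Hence $\Psi=\Theta(p+x)$.

For the second claim, take $\varphi(s)=\lfloor s^\theta\rfloor$ and balance $r/s$ against $s^\theta$. ∎

## 6 Conclusion

For monotone objectives with submodularity ratio bounded away from zero, we determined the oracle approximability of every class of independence systems defined by a bound on $D_1$, up to polylogarithmic factors. One algorithm attains all these bounds. In particular, $p$-independence systems with bounded $p$ admit a polylogarithmic ratio exactly when $(p-1)(1-\gamma)r$ is at most polylogarithmic in $r$.

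The tightness concerns the worst case over a class, and individual systems may be easier. We have not optimized the powers of $\log r$ and $\gamma$, and for matroids the constants of [5, 11] are better. Our analysis leaves open whether the logarithmic factors in Theorem 2 can be removed.

## References

1. Alweiss, R., Lovett, S., Wu, K., Zhang, J.: Improved bounds for the sunflower lemma. Ann. Math. **194**(3), 795–815 (2021)
2. Badanidiyuru, A., Vondrák, J.: Fast algorithms for maximizing submodular functions. In: SODA (2014)
3. Buchbinder, N., Feldman, M., Naor, J., Schwartz, R.: Submodular maximization with cardinality constraints. In: SODA (2014)
4. Calinescu, G., Chekuri, C., Pál, M., Vondrák, J.: Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput. **40**(6), 1740–1766 (2011)
5. Chen, L., Feldman, M., Karbasi, A.: Weakly submodular maximization beyond cardinality constraints: does randomization help greedy? In: ICML (2018)
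6. Das, A., Kempe, D.: Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In: ICML (2011)
7. Feldman, M., Harshaw, C., Karbasi, A.: Greed is good: near-optimal submodular maximization via greedy optimization. In: COLT (2017)
8. Feldman, M., Ward, J.: On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm. arXiv:2609.05008 (2026)
9. Fisher, M.L., Nemhauser, G.L., Wolsey, L.A.: An analysis of approximations for maximizing submodular set functions–II. Math. Program. Stud. **8**, 73–87 (1978)
10. Frankston, K., Kahn, J., Narayanan, B., Park, J.: Thresholds versus fractional expectation-thresholds. Ann. Math. **194**(2), 475–495 (2021)
11. Fu, S., Qiao, Y., Tao, D., Wan, Z., Zhang, Q.: Poisson exchange beyond submodularity: effective approximation algorithms for offline and online subset selection over matroids. arXiv:2609.24569 (2026)
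12. Gatmiry, K., Gomez-Rodriguez, M.: Non-submodular function maximization subject to a matroid constraint, with applications. arXiv:1811.07863 (2018)
13. Harshaw, C., Feldman, M., Ward, J., Karbasi, A.: Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. In: ICML (2019)
14. Jenkyns, T.A.: The efficacy of the "greedy" algorithm. In: 7th Southeastern Conference on Combinatorics, Graph Theory and Computing (1976)
15. Korte, B., Hausmann, D.: An analysis of the greedy heuristic for independence systems. Ann. Discrete Math. **2**, 65–74 (1978)
16. Mestre, J.: Greedy in approximation algorithms. In: ESA (2006)
17. Park, J., Pham, H.T.: A proof of the Kahn–Kalai conjecture. J. Amer. Math. Soc. **37**(1), 235–243 (2024)
18. Park, J., Pham, H.T.: On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. Ann. Math. **199**(3) (2024)
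19. Thiery, T., Ward, J.: Two-sided weak submodularity for matroid constrained optimization and regression. In: COLT (2022)
20. Yang, R., Xu, D., Du, D., Xu, Y., Yan, X.: Maximization of constrained non-submodular functions. In: COCOON (2019)
21. Zhang, Q., Fu, S., Chen, S., Qian, C., Tao, D.: When weak submodularity meets matroids: how does standard greedy behave? arXiv:2610.26967 (2026)
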